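\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent {\bf #1. }}{\hfill $\Box$ \par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{How often the Shor relaxation of a diagonal QCQP\\ loses exactness as one right-hand side moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We let one right-hand side of a diagonal QCQP with $n$ variables and $m\geq 2$ constraints vary and, under primal and dual Slater conditions, count the intervals on which the Shor relaxation is not exact. If all constraint Hessians are multiples of the identity and $n\geq m$, the largest possible number is exactly $2^{m-1}-1$. With one ball and $m-1$ half-spaces, one of which moves, it is exactly $2^{m-2}$. If the variables fall into $h$ classes with equal quadratic coefficients in the constraints, then for fixed $m$ and nondegenerate data the largest number has order $h\,n^{\min\{h-1,m-2\}}$. Nondegeneracy is not needed when $h$ is also fixed. These results limit how far Locatelli's KKT-based exactness conditions can be improved. In particular, his enumeration of $2^m-m-1$ convex problems cannot be halved without weakening it, whatever systems are used instead, as long as they are jointly convex in their unknowns and in the right-hand sides.
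\end{abstract}

\section{Introduction}
Many papers give conditions under which the Shor relaxation \cite{Shor87} of a Quadratically Constrained Quadratic Programming (QCQP) problem is exact, i.e., has the same optimal value as the problem. Two constraints are considered in \cite{Ai09}, and a ball together with linear constraints in \cite{HoNguyen17,Jeyakumar14,Locatelli16}. Sufficient conditions which apply to diagonal problems are given in \cite{BurerYe20,Jeyakumar18,Sojoudi14,Wang22}. The latter conditions do not involve the right-hand sides of the constraints. Subclasses which are exact for every right-hand side also serve as building blocks in the recent work \cite{Kojima26}. Locatelli \cite{Locatelli20} obtained {\em primal-dual} conditions, which do depend on the right-hand sides, by keeping the primal variables in the KKT system of a convex relaxation. In this paper we determine how complicated this dependence can be, and deduce how large such conditions have to be.

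\medskip\noindent
Let $N=\{1,\ldots,n\}$ and $M=\{1,\ldots,m\}$, with $m\geq 2$. We consider the problem
\begin{equation}
\label{eq:qcqp}
\begin{array}{lll}
c^\star(t)=\min & f_0(\bx)=\bx^\top{\bf D}\bx+2{\bf c}^\top\bx & \\[4pt]
& f_i(\bx)=\bx^\top{\bf A}^i\bx+2{\bf a}_i^\top\bx\leq b_i & i\in M,
\end{array}
\end{equation}
where all matrices are diagonal, $b_1=t$ is a parameter, and the other data are fixed. We call (\ref{eq:qcqp}) a {\em family}, and its first constraint the {\em moving} constraint. The Shor relaxation replaces $\bx\bx^\top$ by a matrix ${\bf X}\succeq\bx\bx^\top$. Only the diagonal $\bz$ of ${\bf X}$ matters, so the relaxation is equivalent to
\begin{equation}
\label{eq:rel}
\begin{array}{lll}
v^\star(t)=\min & \sum_{j\in N}D_{jj}z_j+2{\bf c}^\top\bx & \\[4pt]
& \sum_{j\in N}A^i_{jj}z_j+2{\bf a}_i^\top\bx\leq b_i & i\in M\\[4pt]
& x_j^2\leq z_j & j\in N
\end{array}
\end{equation}
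(see \cite{BenTal14} and \cite[Section 2]{Locatelli20}). The following is assumed throughout.

\begin{assum}
\label{ass:1}
There exists $\bar\bmu\geq{\bf 0}$ with ${\bf D}+\sum_{i\in M}\bar\mu_i{\bf A}^i\succ{\bf O}$. The parameter $t$ ranges over the open interval $T$ of values for which (\ref{eq:rel}) has a strictly feasible point.
\end{assum}

A value $t\in T$ is {\em exact} if $c^\star(t)=v^\star(t)$, and {\em inexact} otherwise, where $c^\star(t)=+\infty$ if (\ref{eq:qcqp}) is infeasible. A {\em gap interval} is a connected component of the set of inexact values. Assumption \ref{ass:1} is weaker than the one in \cite{BurerYe20,Locatelli20}, which asks for feasibility of (\ref{eq:qcqp}) and for a positive definite nonnegative combination of the ${\bf A}^i$ alone. The families which give our lower bounds satisfy this stronger assumption too.

As in \cite{Locatelli20}, the set $N$ is partitioned into $h$ {\em classes}, so that $A^i_{jj}=A^i_{kk}$ for all $i\in M$ whenever $j$ and $k$ are in the same class. One can always take $h=n$, while $h=1$ means that there are only ball, reverse ball and linear constraints. The conditions of \cite{Locatelli20} are worked out in three cases. For $m=2$ they amount to a quadratic inequality for each class. For $m=3$ they require the roots of a univariate polynomial. For $h=1$ they require, in order of increasing strength, the solution of one, of $\binom m2$, or of $2^m-m-1$ convex problems. It is pointed out there that both the algebraic approach and the complete enumeration become impractical as $m$ grows. Example 4.1 of that paper, with a disk and a moving half-plane, has one gap interval.

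\medskip\noindent
The closest other work we know is that of Cifuentes, Harris and Sturmfels \cite{Cifuentes20}, continued in \cite{Lindberg22}. They fix quadratic equality constraints and study the region of objective functions for which the relaxation is exact. For generic dense constraints they compute the degree of its algebraic boundary, and for Max-Cut they describe it as a union of $2^{n-1}$ cones. A degree counts complex intersections with a line, and does not tell how many changes of exactness really occur on it. We count the latter, and our examples have convex feasible regions. Parametric convex programs with exponentially long solution paths are known from \cite{Gartner12,Mairal12,Murty80}. The idea that a new variable can force a path to be retraced, used in Proposition \ref{prop:fold}, comes from that literature.

\medskip\noindent
In Section \ref{sec:prelim} we recall the KKT system of (\ref{eq:rel}) and prove a perturbation result. In Section \ref{sec:one} we find the exact maximum number of gap intervals for $h=1$ and $n\geq m$. In Section \ref{sec:many} we find its order of growth for fixed $m$, when the data are nondegenerate or $h$ is fixed. In Section \ref{sec:limits} we derive lower bounds on the size of exactness conditions.

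\section{KKT points and perturbations}
\label{sec:prelim}
For $j\in N$ we define the affine functions
$$
\nu_j(\bmu)=D_{jj}+\sum_{i\in M}\mu_iA^i_{jj},\qquad \beta_j(\bmu)=c_j+\sum_{i\in M}\mu_ia_{ij}.
$$
Functions $\nu_j$ of the same class differ by constants. A {\em KKT point} is a triple $(\bx,\bz,\bmu)$ such that $(\bx,\bz)$ is feasible for (\ref{eq:rel}) and
\begin{equation}
\label{eq:kkt}
\begin{array}{ll}
\nu_j(\bmu)\geq 0,\quad \nu_j(\bmu)x_j+\beta_j(\bmu)=0,\quad \nu_j(\bmu)(z_j-x_j^2)=0 & j\in N\\[4pt]
\mu_i\geq 0,\quad \mu_i\big(b_i-\sum_{j\in N}A^i_{jj}z_j-2{\bf a}_i^\top\bx\big)=0 & i\in M.
\end{array}
\end{equation}
Let $t\in T$. Adding the constraints of (\ref{eq:rel}), with weights $\bar\bmu$, to the objective shows that the sublevel sets of (\ref{eq:rel}) are compact. By convexity and Slater's condition, the set of KKT points is then the Cartesian product of two nonempty sets, that of the optimal solutions and that of the {\em multipliers} $\bmu$. The value $t$ is exact if and only if some optimal solution has $z_j=x_j^2$ for all $j\in N$. This is certainly the case if every multiplier has $\nu_j(\bmu)>0$ for all $j\in N$, and then we call $t$ {\em strictly exact}.

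\begin{prop}
\label{prop:stable}
Let $t\in T$, and take a sequence of diagonal problems whose data, including the right-hand sides, converge to those of (\ref{eq:qcqp}) at $t$. Eventually these problems satisfy Assumption \ref{ass:1} and their KKT points lie in a bounded set. Every limit of such points is a KKT point at $t$. Consequently, both inexactness and strict exactness persist under small changes of $t$ and of the other data.
\end{prop}
\begin{proof}
The vector $\bar\bmu$ and a fixed strictly feasible point remain valid for nearby data. This point bounds the optimal values from above, and then the combination with weights $\bar\bmu$ bounds the optimal solutions. The Lagrangian at the strictly feasible point is at least the optimal value, and this bounds the multipliers. Feasibility and (\ref{eq:kkt}) pass to the limit. So do the property that $z_j=x_j^2$ for all $j$ and the property that $\nu_j(\bmu)=0$ for some $j$, which gives the last statement.
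\end{proof}

In particular, gap intervals are open. An {\em alternating sequence of order $g$} is a sequence $t_0<t_1<\cdots<t_{2g}$ in $T$ such that $t_k$ is strictly exact for even $k$ and inexact for odd $k$. A family with such a sequence has at least $g$ gap intervals. By Proposition \ref{prop:stable} the same sequence is alternating for all nearby families, so that none of our examples can be removed by a small perturbation.

\begin{rem}
\label{rem:pad}
An alternating sequence is preserved if we add the constraint $0\leq 1$, whose multiplier is zero. It is also preserved if we add a variable without linear terms to the class of some $x_j$, with objective coefficient $D_{jj}+1$, since (\ref{eq:kkt}) forces the new entries of $\bx$ and $\bz$ to vanish. Classes can be split at will. Hence $n$, $m$ and $h\leq n$ can always be increased.
\end{rem}

\section{A single class of variables}
\label{sec:one}
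In this section ${\bf A}^i=\xi_i{\bf I}$ for all $i\in M$. We prove the following theorem.

\begin{thm}
\label{thm:one}
Let $h=1$.
\begin{enumerate}[(i)]
\item Every family has at most $2^{m-1}-1$ gap intervals.
\item If the moving constraint is linear and, among the others, $q\geq 1$ are nonlinear and $p\geq 0$ are linear, then there are at most $(2^q-1)2^p$ gap intervals.
\item For all $q\geq 1$, $p\geq 0$ and $n\geq m=p+q+1$, some family with $q$ balls, $p$ fixed half-spaces and a moving half-space has an alternating sequence of order $(2^q-1)2^p$. In this family the least diagonal entry of ${\bf D}$ is unique.
\end{enumerate}
\end{thm}

Taking $p=0$ shows that (i) is sharp. Taking $q=1$ gives the exact maximum $2^{m-2}$ for the trust region problem with linear constraints, one of which moves.

\subsection{The upper bounds}
\begin{proof}[Proof of Theorem \ref{thm:one}(i) and (ii)]
Let $d^*=\min_{j\in N}D_{jj}$. For $\bzeta=(\bx,w)\in\R^{n+1}$ set
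$$
\Phi(\bzeta)=d^*w+\bx^\top({\bf D}-d^*{\bf I})\bx+2{\bf c}^\top\bx,\qquad \omega(\bzeta)=w-\|\bx\|^2,
$$
and consider the convex quadratic program
\begin{equation}
\label{eq:qp}
\min\ \{\Phi(\bzeta)\ :\ \xi_iw+2{\bf a}_i^\top\bx\leq b_i,\ i\in M\}.
\end{equation}
Let $S(t)$ be its optimal set, and let $S^+(t)$ be the optimal set after the constraint $\omega\geq 0$ is added. With this constraint we have the relaxation of \cite[Section 4]{Locatelli20}, which is equivalent to (\ref{eq:rel}). In one direction take $w=\sum_jz_j$. In the other take $z_j=x_j^2$ for all $j$, and then add $\omega(\bzeta)$ to one $z_j$ with $D_{jj}=d^*$. Thus $S^+(t)$ is nonempty and compact, and $t$ is exact if and only if $\omega$ vanishes somewhere on it.

Define the linear map ${\bf E}\bzeta=(({\bf D}-d^*{\bf I})\bx,\ d^*w+2{\bf c}^\top\bx)$. It is constant on the set of minimizers of $\Phi$ over any convex set, because $\Phi$ is strictly convex in the variables with $D_{jj}>d^*$ (compare \cite{Mangasarian88}). Conversely, ${\bf E}\bzeta$ determines $\Phi(\bzeta)$. Hence, for any $\bar\bzeta\in S(t)$,
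\begin{equation}
\label{eq:optset}
S(t)=\{\bzeta\ :\ \bzeta \mbox{ is feasible for (\ref{eq:qp})},\ {\bf E}\bzeta={\bf E}\bar\bzeta\}.
\end{equation}
If $t$ is inexact, then $\omega>0$ on $S^+(t)$, so the points of $S^+(t)$ are local, and hence global, minimizers of (\ref{eq:qp}). The convex set $S(t)$ contains no zero of $\omega$, since such a zero would belong to $S^+(t)$. Therefore, for inexact $t$, the set $S(t)=S^+(t)$ is a polytope on which $\omega>0$.

\smallskip\noindent{\em Active sets.}
For $I\subseteq M$, let $W_I$ be the set of pairs $(t,\bzeta)$ such that $\bzeta\in S(t)$ and the constraints active at $\bzeta$ are exactly those in $I$. Optimality means that $-\nabla\Phi(\bzeta)$ is in the cone generated by the normals of these constraints. Since $\nabla\Phi$ is affine, $W_I$ is convex. Call $I$ {\em basic} if these normals and the rows of ${\bf E}$ span $\R^{n+1}$. By (\ref{eq:optset}), the active set of a vertex of $S(t)$ is basic, and for basic $I$ the set $W_I$ has at most one point for each $t$. Being convex, it is then the graph of an affine map $\bzeta_I(t)$ over an interval. If this interval has more than one point, we extend $\bzeta_I$ affinely to $\R$. The function $\omega_I(t)=\omega(\bzeta_I(t))$ is concave, so $U_I=\{t\in\R:\omega_I(t)>0\}$ is an interval.

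\smallskip\noindent{\em Endpoints of gap intervals.}
Let $\tau\in T$ be an endpoint of a gap interval $J$. Then $\tau$ is exact, so there is $\bzeta^*\in S^+(\tau)$ with $\omega(\bzeta^*)=0$. Take $t_k\in J$ with $t_k\to\tau$, and $\bzeta_k\in S(t_k)=S^+(t_k)$. By Proposition \ref{prop:stable} we may assume that $\bzeta_k$ converges to a point of $S^+(\tau)$, so that ${\bf E}\bzeta_k\to{\bf E}\bzeta^*$. Thus $\bzeta^*$ violates the linear system (\ref{eq:optset}) for $S(t_k)$ by an amount which tends to zero.

Hoffman's bound \cite{Hoffman52} states that the distance from a point to the solution set of a consistent linear system is at most its violation times a constant depending only on the matrix. Hence the distance from $\bzeta^*$ to $S(t_k)$ tends to zero, and so does the minimum of $\omega$ over $S(t_k)$. By concavity this minimum is attained at a vertex. Along a subsequence these vertices have the same basic active set $I$, so $\omega_I(t_k)>0$ and $\omega_I(\tau)=0$. It follows that $\tau=\sup U_I$ if $\tau$ is the right endpoint of $J$, and $\tau=\inf U_I$ if it is the left one.

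This set $I$ contains the moving constraint. Otherwise $(t,\bzeta)\in W_I$ would imply $(t',\bzeta)\in W_I$ for all $t'>t$, and $\omega_I$ would be constant.

Next, fix $j$ with $D_{jj}=d^*$, and suppose that a nonzero direction ${\bf d}$ in the $(x_j,w)$-plane is orthogonal to the normals of all constraints in $I$. Both ${\bf d}$ and $-{\bf d}$ are feasible directions at $\bzeta_I(t_k)$, and $\Phi$ is affine along them. Optimality gives ${\bf E}{\bf d}={\bf 0}$, which is impossible for basic $I$. Therefore
\begin{equation}
\label{eq:admissible}
1\in I,\qquad |I|\geq 2,\qquad \xi_i\neq 0\ \mbox{ for some } i\in I.
\end{equation}

\smallskip\noindent{\em Counting.}
Both bounds are at least one, so consider $g\geq 2$ gap intervals, ordered from left to right. Let $\tau_1<\cdots<\tau_{g-1}$ be the right endpoints of the first $g-1$, and let $\tau_g\geq\tau_{g-1}$ be the left endpoint of the last. They all belong to $T$. The associated sets $I_1,\ldots,I_g$ satisfy $\sup U_{I_k}=\tau_k$ for $k<g$ and $\sup U_{I_g}>\tau_g$, so they are distinct. At most $2^{m-1}-1$ sets satisfy (\ref{eq:admissible}), and in case (ii) exactly $(2^q-1)2^p$ do.
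\end{proof}

\subsection{Families attaining the bounds}
To attain the bounds, every set satisfying (\ref{eq:admissible}) has to produce a gap interval of its own. We first build a parametric convex program whose solution oscillates often enough. Given a nonempty polyhedron $\Sigma$, a strictly convex quadratic function $F$, and affine functions $\alpha$ and $\rho$, let
\begin{equation}
\label{eq:psi}
\bfeta(t)=\arg\min_{\bfeta\in\Sigma}\ [F(\bfeta)+t\alpha(\bfeta)],\qquad \psi(t)=t-\rho(\bfeta(t)).
\end{equation}
Both functions are continuous. We say that $\psi$ has $g$ sign changes if it takes nonzero values of alternating signs at some points $s_0<\cdots<s_g$.

\begin{prop}
\label{prop:fold}
For all $q\geq 1$ and $p\geq 0$ one can choose a simplex $\Delta\subseteq\R^{q-1}$ with $q$ vertices and functions $F,\alpha,\rho$ so that, with $\Sigma=\Delta\times\R^p_+$, the function $\psi$ has $(2^q-1)2^p$ sign changes.
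\end{prop}
\begin{proof}
Suppose that $(\Sigma,F,\alpha,\rho)$ gives $g$ sign changes, at $s_0<\cdots<s_g$. We describe two operations.

\smallskip\noindent{\em Folding.}
Introduce a variable $\theta$, and let $\Sigma'=\Sigma\times\R_+$ and
$$
F'=F(\bfeta)-\theta\alpha(\bfeta)+\Lambda(\theta^2+4s_g\theta),\qquad \alpha'=\alpha(\bfeta)-4\Lambda\theta,\qquad \rho'=\rho(\bfeta)+\theta.
$$
There is $\Lambda_0$ such that $F'$ is strictly convex for all $\Lambda\geq\Lambda_0$. Up to a term independent of $(\bfeta,\theta)$, the function $F'+t\alpha'$ equals
\begin{equation}
\label{eq:penalty}
F(\bfeta)+(t-\theta)\alpha(\bfeta)+\Lambda\,[\theta-2(t-s_g)]^2.
\end{equation}
Fix $t$, and let $\bar\theta=\max\{0,2(t-s_g)\}$ be the minimizer of the last term over $\theta\geq 0$. For $\Lambda=\Lambda_0$ the function (\ref{eq:penalty}) is bounded below. Hence, comparing its minimizer $(\bfeta,\theta)$ for $\Lambda>\Lambda_0$ with a fixed point of $\Sigma\times\{\bar\theta\}$, we see that $(\Lambda-\Lambda_0)(\theta-\bar\theta)^2$ is bounded. Thus $\theta\to\bar\theta$ as $\Lambda\to\infty$. Moreover, the minimizer has $\bfeta=\bfeta(t-\theta)$. The new function (\ref{eq:psi}) at $t$ is therefore $\psi(t-\theta)$, and it tends to $\psi(s_g-|t-s_g|)$. For large $\Lambda$ it has alternating signs at the points
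\begin{equation}
\label{eq:points}
s_0<\cdots<s_g<2s_g-s_{g-1}<\cdots<2s_g-s_0,
\end{equation}
which gives $2g$ sign changes.

\smallskip\noindent{\em Cutting.}
Suppose also that $\Sigma$ is a simplex, and let $\lambda(\bfeta)$ be the barycentric coordinate of one of its vertices ${\bf v}$. After folding, replace $\Sigma'$ by
$$
\Sigma_L=\{(\bfeta,\theta)\ :\ \bfeta\in\Sigma,\ 0\leq\theta\leq L\lambda(\bfeta)\}.
$$
This is the simplex spanned by $\Sigma\times\{0\}$ and $({\bf v},L)$. The sets $\Sigma_L$ increase with $L$ and their union is dense in $\Sigma'$. So, for each $t$, the minimum of $F'+t\alpha'$ over $\Sigma_L$ converges to the minimum over $\Sigma'$, and by strong convexity the minimizers converge too. For large $L$ the signs at the points (\ref{eq:points}) are therefore unchanged. The first and the last of these signs are equal. Since $\Sigma_L$ is bounded, the new function (\ref{eq:psi}) tends to $\pm\infty$ as $t\to\pm\infty$. Hence one more point can be appended on one side, which gives $2g+1$ sign changes.

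\smallskip
Start from the one-point space $\Sigma=\R^0$ with $\psi(t)=t$, which has one sign change. Folding and cutting $q-1$ times gives a simplex with $q$ vertices and $2^q-1$ sign changes. Folding $p$ more times completes the proof.
\end{proof}

We now use the dual of this program to steer a variable $u$ back and forth across the interval $[-1,1]$.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:one}(iii)]
Let $g=(2^q-1)2^p$ and take the data of Proposition \ref{prop:fold}. By continuity there are $t_0<\cdots<t_{2g}$ with $\psi(t_k)\neq 0$ for even $k$ and $\psi(t_k)=0$ for odd $k$. Choose $\kappa>0$ such that $\kappa|\psi(t_k)|\geq 2$ for even $k$. After an affine change of variables, and dropping a constant, we have
$$
F(\bfeta)=\tfrac12\|\bfeta\|^2,\qquad \Sigma={\rm conv}\{{\bf v}_1,\ldots,{\bf v}_q\}+{\rm cone}\{{\bf r}_1,\ldots,{\bf r}_p\},
$$
with linearly independent vectors ${\bf r}_i$. Write $\alpha(\bfeta)=\alpha_0+{\bf e}^\top\bfeta$. The constant $\alpha_0$ does not affect (\ref{eq:psi}), and we take it so large that $\alpha(\bfeta(t_k))>0$ for all $k$.

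We use the $m$ variables $(u,y_0,\by)\in\R\times\R\times\R^{m-2}$ and abbreviate $\ell=u/\kappa+y_0+\rho(\by)$. For $\varepsilon>0$ and $\delta\geq 0$, consider
\begin{equation}
\label{eq:extremal}
\begin{array}{lll}
\min & -u^2+\frac{\varepsilon}{2}(y_0^2+\|\by\|^2) & \\[4pt]
& \ell\leq t & \\[4pt]
& u^2+\delta(y_0^2+\|\by\|^2)\leq 1+\varepsilon\,[{\bf v}_i^\top\by+\alpha({\bf v}_i)\,\ell] & i=1,\ldots,q\\[4pt]
& {\bf r}_i^\top(\by+\ell\,{\bf e})\geq 0 & i=1,\ldots,p.
\end{array}
\end{equation}
Moving the constants to the right-hand sides gives a family of the form (\ref{eq:qcqp}), up to a shift of $t$.

First let $\delta=0$. The objective plus twice a quadratic constraint is strictly convex, so the first part of Assumption \ref{ass:1} holds. Set $u=0$, choose $\by$ with ${\bf r}_i^\top(\by+(t_0-1){\bf e})>0$ for all $i$, and choose $y_0$ so that $\ell=t_0-1$. For small $\varepsilon$ this point is strictly feasible at $t_0$, and so all $t_k$ belong to $T$.

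In the relaxation, the functions $\nu_j$ of $y_0$ and $\by$ are equal to $\varepsilon/2$, so the squares of these variables can be kept. The square $u^2$ is replaced by a variable $w\geq u^2$. Let us drop the constraint $w\geq u^2$ and solve the remaining problem at $t=t_k$. Its last $q+p$ constraints are equivalent to
\begin{equation}
\label{eq:semiinf}
w\leq 1+\varepsilon\,[\bfeta^\top\by+\alpha(\bfeta)\,\ell]\qquad\forall\,\bfeta\in\Sigma.
\end{equation}
Let $\hat\bfeta=\bfeta(t)$. From (\ref{eq:semiinf}) at $\hat\bfeta$, together with $\ell\leq t$ and $\alpha(\hat\bfeta)>0$, we obtain
$$
-w+\tfrac{\varepsilon}{2}(y_0^2+\|\by\|^2)\ \geq\ -1+\varepsilon\left[\tfrac12y_0^2+\tfrac12\|\by\|^2-\hat\bfeta^\top\by-\alpha(\hat\bfeta)\ell\right]\ \geq\ -1-\varepsilon\left[\tfrac12\|\hat\bfeta\|^2+t\alpha(\hat\bfeta)\right].
$$
Equality holds throughout precisely at the point
\begin{equation}
\label{eq:sol}
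y_0=0,\qquad \by=\hat\bfeta,\qquad u=\kappa\psi(t),\qquad w=1+\varepsilon\,[\|\hat\bfeta\|^2+t\alpha(\hat\bfeta)],
\end{equation}
at which $\ell=t$. This point satisfies (\ref{eq:semiinf}), because the first-order condition in (\ref{eq:psi}) says that $\hat\bfeta$ minimizes $\bfeta^\top\hat\bfeta+t\alpha(\bfeta)$ over $\Sigma$. It is therefore the unique optimal solution. We take $\varepsilon$ so small that $0<w<4$ in (\ref{eq:sol}) for all $k$.

For odd $k$ we have $w>0=u^2$. Then (\ref{eq:sol}) is also the unique optimal solution of the relaxation, and $t_k$ is inexact. For even $k$ we have $w<4\leq u^2$. If the constraint $w\geq u^2$ had a zero multiplier at some KKT point of the relaxation, that point would solve the problem without this constraint and would coincide with (\ref{eq:sol}), which is impossible. So $t_k$ is strictly exact.

By Proposition \ref{prop:stable} the sequence remains alternating for small $\delta>0$. In the variables $(u,\sqrt{\delta}\,y_0,\sqrt{\delta}\,\by)$ the $q$ quadratic constraints are balls, and ${\bf D}$ has exactly one negative entry. Remark \ref{rem:pad} gives the result for $n>m$.
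\end{proof}

\section{Several classes of variables}
\label{sec:many}
For $Z\subseteq N$ let
$$
L_Z=\{\bmu\in\R^m\ :\ \nu_j(\bmu)=\beta_j(\bmu)=0,\ j\in Z\}.
$$
We call a family {\em nondegenerate} if each $L_Z$ is either empty or of dimension $m-2|Z|$. This is the kind of general position obtained by perturbation in \cite[Sections 3.1 and 3.2]{Locatelli20}. It holds for almost all data compatible with a given partition. Indeed, if $Z$ has two indices in the same class, then $L_Z$ is empty as soon as the entries $D_{jj}$ are distinct. Otherwise the coefficients of the $2|Z|$ equations can be varied independently.

\begin{thm}
\label{thm:many}
Let $m\geq 2$, $1\leq h\leq n$ and $r=\min\{h-1,m-2\}$.
\begin{enumerate}[(i)]
\item Some nondegenerate family with convex constraints has an alternating sequence of order at least $h\,n^r/(2r+2)^{r+1}$.
\item Every nondegenerate family has at most $C_m\,h\,n^r$ gap intervals, where $C_m$ depends only on $m$.
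\item Every family has at most $C_{m,h}\,n^r$ gap intervals, where $C_{m,h}$ depends only on $m$ and $h$.
\end{enumerate}
\end{thm}

For nondegenerate diagonal problems without further structure, i.e., for $h=n$, the order is thus $n^{m-1}$. For fixed $m$ and $h$, the number of gap intervals is bounded independently of $n$ if and only if $m=2$ or $h=1$. These are the two cases in which the conditions of \cite{Locatelli20} are in closed form or convex.

\subsection{The lower bound}
We start from a simple family with two constraints, and then multiply the number of its gap intervals once for each additional constraint.

\begin{prop}
\label{prop:seed}
For $g\geq 1$ and sufficiently large $b_2$, the following family has an alternating sequence of order $g$:
$$
\min\Big\{-2\sum_{j=1}^g(jx_j^2+x_j)\ :\ \sum_{j=1}^gx_j^2\leq t,\ \ \sum_{j=1}^g(j^2x_j^2+2jx_j)\leq b_2\Big\}.
$$
\end{prop}
\begin{proof}
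For $b_2>0$ we have $T=(0,+\infty)$. Moreover, $\nu_j=\mu_1+j^2\mu_2-2j$ and $\beta_j=j\mu_2-1$. A KKT point with $\nu_k=0$ has $\beta_k=0$, and so $\bmu=(k,1/k)$. For $j\neq k$ it follows that $\nu_j=(j-k)^2/k>0$, $x_j=1/(k-j)$ and $z_j=x_j^2$. Both constraints are active, and this determines $z_k$ and $x_k$. For $t=\theta b_2$, with $\theta>0$ fixed and $b_2\to\infty$, we find
$$
z_k=\theta b_2+O(1),\qquad x_k=\frac{1-k^2\theta}{2k}\,b_2+O(1).
$$
If $\theta=1/k^2$, then $x_k^2<z_k$ for large $b_2$. We have thus found a KKT point, and its multiplier determines the optimal solution uniquely, so $t$ is inexact. If $\theta\notin\{1,1/4,\ldots,1/g^2\}$, then $x_k^2>z_k$ for all $k$ and large $b_2$, so $t$ is strictly exact. It is now enough to interlace the $g$ values $1/k^2$ with $g+1$ other positive values of $\theta$.
\end{proof}

\begin{prop}
\label{prop:multiply}
Let a family with parameters $(n,m,h)$ have an alternating sequence of order $g$, and let $k\geq 1$. Then some family with parameters $(n+k,m+1,h+1)$ has an alternating sequence of order $2kg$. If the constraints of the first family are convex, so are those of the second.
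\end{prop}
\begin{proof}
Let $s_0<\cdots<s_{2g}$ be the given sequence. The symbols $T$ and $v^\star$ refer to the given family. The function
$$
R(\lambda)=\Gamma\,\frac{\prod_{l=1}^{2k}(\lambda-l)}{\prod_{j=1}^k(\lambda+j)^2}
$$
has alternating signs at $\frac12,\frac32,\ldots,2k+\frac12$. We take $\Gamma>0$ so large that $|R|>\max_l|s_l|$ at these points. The numerator is positive at each pole, so the partial fraction expansion can be written as
$$
R(\lambda)=\Gamma+\sum_{j=1}^k\left[\frac{\gamma_j^2}{(\lambda+j)^2}+\frac{e_j\gamma_j}{\lambda+j}\right],\qquad\gamma_j>0.
$$
For $\by\in\R^k$ and $\lambda>0$ define
$$
F(\by)=\sum_{j=1}^k(jy_j^2-2\gamma_jy_j),\qquad \phi(\by)=\Gamma+\|\by\|^2+\sum_{j=1}^ke_jy_j,\qquad y_j(\lambda)=\frac{\gamma_j}{\lambda+j}.
$$
Then $\phi(\by(\lambda))=R(\lambda)$, and $t(\lambda)=\|\by(\lambda)\|^2$ is positive and strictly decreasing. The point $\by(\lambda)$ minimizes $F(\by)+\lambda\|\by\|^2$, so it is the unique minimizer of $F$ over the ball $\|\by\|^2\leq t(\lambda)$. For $\varepsilon>0$ consider the family
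\begin{equation}
\label{eq:composed}
\begin{array}{lll}
\min & \varepsilon f_0(\bx)+F(\by) & \\[4pt]
& \|\by\|^2\leq t & \\[4pt]
& f_1(\bx)+\phi(\by)\leq 0 & \\[4pt]
& f_i(\bx)\leq b_i & i=2,\ldots,m.
\end{array}
\end{equation}
The variables $\by$ form one new class. Convexity of the constraints and the first part of Assumption \ref{ass:1} are inherited from the given family.

Fix $\lambda>0$ such that $s=-R(\lambda)$ is one of the values $s_l$. We claim that, for small $\varepsilon$, the value $t(\lambda)$ has the same type for (\ref{eq:composed}), inexact or strictly exact, as $s$ has for the given family. A slight shrinking of $\by(\lambda)$ keeps $-\phi$ in the open set $T$, so the relaxation of (\ref{eq:composed}) at $t(\lambda)$ is strictly feasible. Take any of its KKT points. The function $\nu_j$ of $y_j$ is at least $j$ there, so the variable which replaces $y_j^2$ equals $y_j^2$. Consequently $(\bx,\bz)$, together with the multipliers of the last $m$ constraints divided by $\varepsilon$, is a KKT point of the given family at $s'=-\phi(\by)$.

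Let $\bar s$ be the maximum of $-\phi$ over $\R^k$. Since $\bar s\geq s$, we have $\bar s\in T$. By monotonicity of $v^\star$ and by optimality,
$$
F(\by)+\varepsilon v^\star(\bar s)\ \leq\ F(\by)+\varepsilon v^\star(s')\ \leq\ F(\by(\lambda))+\varepsilon v^\star(s).
$$
Since $\|\by\|^2\leq t(\lambda)$, it follows that $\by\to\by(\lambda)$ and $s'\to s$ as $\varepsilon\to 0$, uniformly over the KKT points. By Proposition \ref{prop:stable}, $s'$ has the same type as $s$ for small $\varepsilon$. If $s$ is inexact, no KKT point has $z_j=x_j^2$ for all $j$. If $s$ is strictly exact, all functions $\nu_j$ are positive at every KKT point. This proves the claim.

On each of the $2k$ intervals $[l-\frac12,l+\frac12]$ the function $-R$ passes from below $s_0$ to above $s_{2g}$, or conversely. It therefore takes the values $s_0,\ldots,s_{2g}$, in this or in the reverse order, at suitable interior points. One value of $\varepsilon$ serves all these finitely many points. We obtain $2k$ alternating sequences of order $g$ in disjoint ranges of $t$, which together contain one of order $2kg$.
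\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}(i)]
Apply Proposition \ref{prop:seed} with $g=\lceil(h-r)/2\rceil$. Since $h\geq r+1$, we have $g\geq h/(2r+2)$, which is enough if $r=0$. If $r\geq 1$, then $n-g\geq\max\{r,n/2\}$, so $k=\lfloor(n-g)/r\rfloor$ satisfies $k\geq 1$ and $2k\geq n/(2r)$. Applying Proposition \ref{prop:multiply} $r$ times gives an alternating sequence of order
$$
g(2k)^r\geq\frac{h\,n^r}{(2r+2)^{r+1}}.
$$
We have used at most $n$ variables, $r+2\leq m$ constraints and $g+r\leq h$ classes, and Remark \ref{rem:pad} restores the exact parameters. Finally, perturb the data slightly, respecting the partition, so that the family is nondegenerate and all ${\bf A}^i$ are positive definite. By Proposition \ref{prop:stable} the sequence remains alternating.
\end{proof}

\subsection{The upper bounds}
We need a bound on the number of components of a real algebraic set which takes the degree in each variable into account. Such bounds are known (see \cite{Basu18}), and we include a short proof along the lines of \cite{Milnor64}. It uses the following case of the multihomogeneous B\'ezout theorem \cite{Morgan87}: a system of $s$ polynomial equations in $s$ unknowns, each of degree at most $d_l$ in the $l$-th unknown, has at most $s!\,d_1\cdots d_s$ nonsingular solutions.

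\begin{prop}
\label{prop:components}
If a real polynomial $P$ in $s$ variables has degree at most $d_l$ in the $l$-th variable, with $d_l\geq 1$, then its real zero set has at most $2^ss!\,d_1\cdots d_s$ connected components.
\end{prop}
\begin{proof}
Choose finitely many points in distinct components, and $R$ larger than their norms. Let $G_\varepsilon(\by)=\varepsilon(R^2-\|\by\|^2)-P(\by)^2$. As $\varepsilon\downarrow 0$, the compact sets $\{G_\varepsilon\geq 0\}$ decrease to a subset of $\{P=0\}$. A decreasing intersection of compact connected sets is connected, so for small $\varepsilon$ the chosen points lie in distinct components of $\{G_\varepsilon>0\}$. These components are bounded and $G_\varepsilon$ vanishes on their boundaries. Each of them thus contains a local maximizer, also after a small linear function is added to $G_\varepsilon$. By Sard's theorem this function can be chosen so that all critical points are nondegenerate. We conclude by applying the B\'ezout bound to the partial derivatives, whose degree in $y_l$ is at most $2d_l$.
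\end{proof}

For $Z\subseteq N$, let $P_Z$ be the set of $t\in\R$ for which there is a KKT point with $\{j:\nu_j(\bmu)=0\}=Z$. Let $Q_Z\subseteq P_Z$ be defined by the further requirement that $z_j=x_j^2$ for all $j$. For $t\in T$ every optimal solution can be paired with every multiplier, so the set of inexact values is
\begin{equation}
\label{eq:union}
T\cap\bigcup_{Z\neq\emptyset}(P_Z\setminus Q_Z).
\end{equation}
Note that $P_Z$ is empty if $L_Z$ is empty.

\begin{prop}
\label{prop:stratum}
Suppose that $L_Z\neq\emptyset$ and that $Z$ meets $k$ classes. Let $e=\min\{\dim L_Z,h-k\}$. Then $P_Z\setminus Q_Z$ is a union of at most $Cn^e$ intervals, where $C$ depends only on $m$ and $|Z|$.
\end{prop}
\begin{proof}
On $L_Z$ the functions $\nu_j$ of the classes met by $Z$ are constant, and those of any other class differ by constants. We can therefore choose affine coordinates on $L_Z$ such that all $\nu_j$ depend only on the first $e$ coordinates. Our unknowns are $t$, the coordinates on $L_Z$, and $x_j,z_j$ for $j\in Z$.

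For $j\notin Z$ we substitute $x_j=-\beta_j/\nu_j$ and $z_j=x_j^2$. Let $\pi=\prod_{j\notin Z}\nu_j$, and let $\sigma_i$ be $\pi^2$ times the slack of the $i$-th constraint of (\ref{eq:rel}). Then $\sigma_i$ is a polynomial of degree at most $2n$ in each of the first $e$ coordinates, and at most $2$ in each of the other unknowns. Consider the set defined by
\begin{equation}
\label{eq:semialg}
\mu_i\geq 0,\quad \sigma_i\geq 0,\quad \mu_i\sigma_i=0\quad(i\in M),\qquad z_j-x_j^2\geq 0\quad(j\in Z),\qquad \pi\neq 0.
\end{equation}
On each of its components every $\nu_j$, $j\notin Z$, has constant sign. The set $P_Z$ is the projection onto the $t$-axis of those components on which all these signs are positive.

Replace each inequality $G\geq 0$ in (\ref{eq:semialg}) by $G-u^2=0$, and $\pi\neq 0$ by $u\pi-1=0$, each time with a new unknown $u$. Then add up the squares of all the equations. This exhibits (\ref{eq:semialg}) as a projection of the zero set of one polynomial. The number of its variables is bounded in terms of $m$ and $|Z|$. Its degree is at most $4n+2$ in $e$ of them, and at most $6$ in the others. By Proposition \ref{prop:components}, $P_Z$ is a union of $O(n^e)$ intervals. The same argument, with $z_j-x_j^2=0$ for $j\in Z$, applies to $Q_Z$. Removing an interval from a subset of $\R$ increases the number of its components by at most one, and the result follows.
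\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}(ii) and (iii)]
Let the family be nondegenerate, and let $L_Z\neq\emptyset$ with $|Z|=k\geq 1$. The $2k$ equations of $L_Z$ are independent, so $k\leq m/2$ and the indices in $Z$ belong to different classes. By Proposition \ref{prop:stratum}, $Z$ contributes to (\ref{eq:union}) at most $Cn^{\min\{m-2k,h-k\}}$ intervals, with $C$ depending only on $m$. At a KKT point all $\nu_j$ are nonnegative, so if $P_Z\neq\emptyset$, then $Z$ consists of the indices with least $D_{jj}$ in the classes which it meets. Hence at most $h^k$ sets of size $k$ contribute. Since
$$
h^k\,n^{\min\{m-2k,\,h-k\}}\ \leq\ h\,n^{\min\{m-k-1,\,h-1\}}\ \leq\ h\,n^r,
$$
summing over $k$ proves (ii).

For (iii), let $J_1,\ldots,J_h$ be the sets of indices with least $D_{jj}$ in the respective classes. On the variables of one set $J_l$ all Hessians are multiples of the identity. After an orthogonal change of these variables, which does not affect the Shor relaxation, at most $m+1$ of them appear in linear terms. The others appear only through the sum of their squares, and can be replaced by one variable without changing $T$, $c^\star$ or $v^\star$. So we may assume that $|J_l|\leq m+2$ for all $l$.

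As above, $P_Z\neq\emptyset$ implies that $Z$ is a union of sets $J_l$. There are at most $2^h$ such sets $Z$, each of size at most $h(m+2)$. If $Z\neq\emptyset$ and $\dim L_Z\leq m-2$, Proposition \ref{prop:stratum} applies with $e\leq r$.

It remains to consider $\dim L_Z\geq m-1$. Let $j\in Z$. Since $\nu_j(\bar\bmu)>0$, the set $L_Z$ is the hyperplane $\{\nu_j=0\}$, and so $\beta_j=\theta_j\nu_j$ identically for some $\theta_j\in\R$. The objective and the $m$ constraints of (\ref{eq:rel}) then depend on $(x_j,z_j)$ only through $z_j+2\theta_jx_j$. This quantity is at least $-\theta_j^2$, so it is also attained by a pair with $z_j=x_j^2$. Hence $P_Z=Q_Z$, and $Z$ contributes nothing to (\ref{eq:union}).
\end{proof}

\section{Lower bounds for exactness conditions}
\label{sec:limits}
We now measure the size of a sufficient exactness condition, restricted to a family, in two ways.
\begin{itemize}
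\item It {\em uses $K$ convex systems} if it holds at $t$ precisely when none of $K$ given systems is solvable, where each system defines a set which is convex jointly in $t$ and in its unknowns.
\item It {\em has degree $K$} if it is a Boolean combination of polynomial inequalities in $t$ whose degrees add up to $K$.
\end{itemize}
The systems may have any number of unknowns and constraints. Both the systems and the polynomials may depend on the remaining data in an arbitrary way. The requirement that a convex problem have a nonnegative optimal value counts as one system, namely its constraints together with the negativity of its objective. The first part of the next proof is a form of the midpoint argument of \cite{Lubin22}.

\begin{prop}
\label{prop:size}
A sufficient exactness condition which uses $K$ convex systems, or has degree $K$, holds at no more than $K+1$ points of an alternating sequence.
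\end{prop}
\begin{proof}
Suppose that it holds at $s\geq 2$ points of the sequence, and choose an inexact value between each two consecutive ones. The condition fails at these $s-1$ values. A convex system is solvable on an interval of values of $t$. This interval contains none of the $s$ points, and thus at most one of the chosen values. Hence $K\geq s-1$.

In the second case, since gap intervals are open, we may assume that the chosen values are not roots of the nonconstant polynomials involved. They cut $\R$ into $s$ open intervals. The condition holds at a point of each interval and fails at one of its endpoints, so each interval contains a root. Hence $K\geq s$.
\end{proof}

Combining this with Theorems \ref{thm:one}(iii) and \ref{thm:many}(i) gives the following result.

\begin{thm}
\label{thm:limits}
Let a sufficient exactness condition hold at all strictly exact values of the families considered below. Suppose that on each of them it uses at most $K$ convex systems or has degree at most $K$.
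\begin{enumerate}[(i)]
\item For $m$ ball and linear constraints and $n\geq m$, we have $K\geq 2^{m-1}-1$.
\item For one ball, $m-1$ linear constraints and $n\geq m$, we have $K\geq 2^{m-2}$.
\item For nondegenerate diagonal problems with $m$ convex constraints and $h$ classes, we have $K\geq h\,n^r/(2r+2)^{r+1}$, where $r=\min\{h-1,m-2\}$.
\end{enumerate}
\end{thm}

The conditions in \cite[Section 4]{Locatelli20} are of the first kind, because the right-hand sides enter their constraints affinely. The last of them solves a convex problem for each $I\subseteq M$ with $|I|\geq 2$. It holds at every strictly exact value, since a feasible point with negative objective yields a KKT point with some $\nu_j=0$. It uses $2^m-m-1<2(2^{m-1}-1)$ systems. By (i), no condition of this kind with at most half as many systems can be as strong.

The polynomial-time condition based on pairs of constraints \cite[Proposition 4.4]{Locatelli20} uses $\binom m2$ systems. On the family of Theorem \ref{thm:one}(iii) with $p=0$, it therefore recognizes at most $\binom m2+1$ of the $2^{m-1}$ strictly exact values in the alternating sequence. Any refinement with polynomially many convex systems still recognizes an exponentially small fraction of them.

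\begin{rem}
The restriction to $h=1$ in \cite[Section 4]{Locatelli20} is also essential. Propositions \ref{prop:seed} and \ref{prop:multiply}, with $g=1$ and $k=n-1$, give an alternating sequence of order $2(n-1)$ with only three constraints and two classes. Thus, already in this case, no number of convex systems independent of $n$ can recognize all strictly exact values.
\end{rem}

\section{Conclusion}
We have counted the intervals on which the Shor relaxation of a diagonal QCQP is inexact as one right-hand side moves, under primal and dual Slater conditions. For one class of variables and $n\geq m$ the maximum is exactly $2^{m-1}-1$. For fixed $m$ it has order $h\,n^{\min\{h-1,m-2\}}$, if the data are nondegenerate or $h$ is fixed. The growth in size of the KKT-based conditions of \cite{Locatelli20} therefore reflects the geometry of the set of exact instances.

Our bounds concern descriptions of this set by convex systems or polynomial inequalities. They are not bounds on the time needed to test a single instance, and we have not tried to keep the coefficients of the examples small. We leave open whether nondegeneracy can be removed from Theorem \ref{thm:many}(ii), and what the exact maximum is for $h\geq 2$ and $m\geq 3$.

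\end{document}
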